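# Selection of the Best Policy under Fairness Constraints: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one policy must serve several subpopulations, a natural goal is to find the policy that is best on average among those that reach a minimum level in every subpopulation. Zhu, Wu and Zheng (2026) show that their Track-and-Stop algorithm for this problem, T-a-S-CS, is $\delta$-PAC and attains the instance-specific lower bound on sample complexity as $\delta\to0$. Their argument rests on two maximum theorems, a general optimality theorem for Track-and-Stop, and a mixture-martingale inequality. We give a short, self-contained proof that uses none of these. A one-line inequality for the Kullback–Leibler divergence supplies all the regularity, and a single maximal Chernoff bound controls both the error probability and the stopping time. The proof needs no boundedness or sub-Gaussian assumption. It also gives convergence almost surely and in every moment, and it covers the closed-set and penalty-based versions of the problem.

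## 1 Introduction

In a *Selection of the Best* problem, a decision maker samples competing policies until one can be recommended with a prescribed confidence. The policy with the best average may serve some subpopulation poorly. The *Selection of the Best with Fairness Constraints* (SBFC) problem therefore admits only policies whose expected performance reaches a given level in every subpopulation. Wu, Zheng and Zhu (2023) studied it for Gaussian outcomes, and Zhu, Wu and Zheng (2026) for one-parameter exponential families. The main theorem of the latter paper (their Section 3.5) states that the T-a-S-CS algorithm errs with probability at most $\delta$ and that its expected sample size is asymptotic to $T^*(\mu)\ln(1/\delta)$, the least possible. This paper gives a simpler proof of that theorem.

The existing proof follows the best-arm identification literature. Garivier and Kaufmann (2016) introduced Track-and-Stop and analyzed it by showing that the sampling proportions converge to the optimal weights. Degenne and Koolen (2019) extended this analysis to non-unique weights. They obtain continuity of the divergence to the set of alternatives from a noncompact maximum theorem (Feinberg et al., 2014), and upper hemicontinuity of the set of optimal weights from Berge's theorem. They then show that the proportions approach this set, and sum the failure probabilities of concentration events indexed by the horizon. Zhu et al. (2026) take this route and finish by invoking Theorem 7 of Degenne and Koolen.

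The work closest to ours is Poiani, Bernasconi and Celli (2025). Building on Degenne, Koolen and Ménard (2019), they add up the information gained in each round instead of proving that the weights converge, and we borrow this idea. Their bounds are non-asymptotic, but they assume a sub-Gaussian family whose admissible means lie in a compact interval. Compactness lets them replace estimated means by true means uniformly over all alternatives. It fails in SBFC, even for Gaussian outcomes. A direct continuity argument for a clustering problem, under a uniform-continuity hypothesis on the divergence, appears in Chandran et al. (2026).

For the error probability, Zhu et al. cite Kaufmann and Koolen (2021), who construct mixture martingales from hierarchical priors. We instead combine one-cell bounds by independence, as Lattimore and Szepesvári (2020, Chapter 33) do for Gaussian arms. The one-cell bound comes from standard peeling (Garivier and Cappé, 2011). Our use of a last exit time to control the sample size is also classical (Chernoff, 1959; Lai, 1981).

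This paper makes three contributions.

First, we replace both the maximum theorems and the compactness assumption by inequality (4), which has a one-line proof and holds uniformly over all alternatives.

Second, we reduce optimality to one pathwise estimate: the stopping statistic grows at rate $1/T^*(\mu)$ after a random time that does not depend on $\delta$. Both halves of the limit follow from this estimate. No set-valued map, multi-arm deviation inequality or change of measure is needed for it.

Third, we derive the $\delta$-PAC property from the same maximal inequality that controls this random time. One of our thresholds is smaller than the one used in the proof of Zhu et al. The other has the order $O(L\ln\ln t+\ln(K/\delta))$ announced in their text.

Section 2 sets up the problem. Section 3 describes the algorithm and states the lemmas and the main result, Theorem 11. Section 4 treats the two generalizations. Proofs are collected in the appendices. Beyond elementary analysis and probability, they use only textbook facts about exponential families and Ville's inequality.

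## 2 Problem and Framework

This section recalls the setting of Zhu et al. (2026). Section 2.1 defines the problem, Section 2.2 the algorithms under consideration, and Section 2.3 the constant $T^*(\mu)$.

### 2.1 The SBFC problem

There are $K\ge2$ policies and $L$ subpopulations. We call a pair $a=(k,l)$ a *cell* and write $n=KL$ for the number of cells. Sampling cell $a$ returns an observation with unknown mean $\mu_a$.

**Assumption 1.** All observations come from one nondegenerate exponential family $d\nu_\theta/d\xi=\exp(\theta x-b(\theta))$. As is standard (Cappé et al., 2013), $\theta$ ranges over the natural parameter space, which is open.

Let $I$ be the open interval of means, and let $\theta_\lambda$ be the parameter with mean $\lambda\in I$. For real $x$, put

$$
d(x,\lambda)=\sup_\theta\{\theta x-b(\theta)\}-\big(\theta_\lambda x-b(\theta_\lambda)\big)\ \ge0. \tag{1}
$$

On $I\times I$ this is the Kullback–Leibler divergence, and it is continuous there. It vanishes only when $x=\lambda$, and it increases as either argument moves away from the other. Almost surely, a sample mean $x$ lies in $I$ or is an endpoint of $I$ carrying an atom. In both cases $d(x,\lambda)$ is finite and tends to $0$ as $\lambda\to x$.

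Fix a nonzero vector $q\ge0$ of subpopulation weights and a level $C_{\min}<\sup I$. Given a $K\times L$ matrix $x$, policy $k$ is *feasible* if $x_{k,l}\ge C_{\min}$ for all $l$, and its *average* is $\sum_l q_lx_{k,l}$. Let $k^*(x)$ be the feasible policy with the largest average, with ties broken by a fixed rule. Put $k^*(x)=0$ if no policy is feasible.

### 2.2 Sample-Recommendation Algorithms

An algorithm samples one cell per round, stops at a stopping time $\tau_\delta$, and recommends an answer $\hat k\in\{0,\dots,K\}$.

**Definition 2.** The set $\mathcal S$ consists of the instances $\mu\in I^n$ in which either no policy is feasible, or the best feasible policy is unique and satisfies all its constraints strictly.

For $\mu\in\mathcal S$, the answer $k^*(\mu)$ is certified by finitely many strict linear inequalities. Hence

$$
k^*\text{ is constant on a neighborhood of each }\mu\in\mathcal S. \tag{2}
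$$

**Definition 3.** An algorithm is *$\delta$-PAC* if $\mathbb P_\mu(\tau_\delta<\infty)=1$ and $\mathbb P_\mu(\hat k\ne k^*(\mu))\le\delta$ for every $\mu\in\mathcal S$.

We realize the observations as independent i.i.d. streams, one per cell, so that the $m$-th visit to a cell reads the $m$-th entry of its stream. Let $Y_{a,m}$ be the mean of the first $m$ entries of stream $a$. If $N_a(t)$ counts the visits to $a$ in the first $t$ rounds, then the empirical mean is $\hat\mu_a(t)=Y_{a,N_a(t)}$.

### 2.3 The Lower Bound on Sample Complexity

Let $\Sigma$ be the probability simplex on the cells. The *counter set* of $x$ is $\mathcal A(x)=\{\lambda\in\mathcal S:k^*(\lambda)\neq k^*(x)\}$. It is nonempty, since every policy is the answer for some instance. Define

$$
f^*_x(w)=\inf_{\lambda\in\mathcal A(x)}\sum_a w_a\,d(x_a,\lambda_a),
\qquad
T^*(\mu)^{-1}=\sup_{w\in\Sigma}f^*_\mu(w). \tag{3}
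$$

By (2), $\mathcal A(\mu)$ avoids a cube around $\mu$, so $f^*_\mu$ is positive at the uniform weights. Thus $0<T^*(\mu)<\infty$ on $\mathcal S$.

**Theorem 4** (Zhu et al., 2026). *Let $\delta\le1/2$, and let $\mathrm{kl}$ denote the Bernoulli divergence. Every $\delta$-PAC algorithm satisfies $\mathbb E_\mu[\tau_\delta]\ge T^*(\mu)\,\mathrm{kl}(\delta,1-\delta)$ for all $\mu\in\mathcal S$. Consequently $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\ln(1/\delta)\ge T^*(\mu)$.*

This bound explains why $T^*(\mu)$ is the right target. We do not use it below, but Appendix A recalls the standard proof for completeness.

## 3 Analysis of Track-and-Stop with Constraints on Subpopulation

Section 3.1 gives the one regularity property that we need. Sections 3.2 and 3.3 describe and analyze the sampling and stopping rules of T-a-S-CS. Section 3.4 combines them into the main theorem.

### 3.1 The Divergence to the Counter Set

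By (1), the difference $d(\cdot,\lambda)-d(\cdot,x)$ is an affine function; this is the familiar three-point property of Bregman divergences. This function lies below $d(\cdot,\lambda)$, equals $d(x,\lambda)$ at $x$, and is at least $-d(y,x)$ at $y$. Therefore, for all $x,y,\lambda\in I$ and $\varepsilon\in[0,1]$,

$$
d\big((1-\varepsilon)x+\varepsilon y,\ \lambda\big)\ \ge\ (1-\varepsilon)\,d(x,\lambda)-\varepsilon\,d(y,x). \tag{4}
$$

A small change in the mean thus costs a small fraction of the divergence, plus a small term that does not involve $\lambda$. Such a bound survives an infimum over any set of alternatives, bounded or not.

**Lemma 5.** *For every nonempty $A\subseteq I^n$, the function*

$$
F(x,w)=\inf_{\lambda\in A}\sum_a w_a\,d(x_a,\lambda_a)
$$

*is continuous on $I^n\times\Sigma$ and concave in $w$.*

The continuity statement is due to Degenne and Koolen (2019, Theorem 4). Appendix B.1 derives it directly from (4).

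### 3.2 The Sample Allocation Rule

Fix an initial sample size $N_0\ge1$ and put $t_0=nN_0$. For $t<t_0$ let $w_t$ be uniform. For $t\ge t_0$ let $w_t$ be any measurably chosen maximizer of $f^*_{\hat\mu(t)}$ over $\Sigma$. Let $\tilde w_t$ be an $L^\infty$ projection of $w_t$ onto $\{w\in\Sigma:\min_a w_a\ge\varepsilon_t\}$, where $\varepsilon_t=(n^2+t)^{-1/2}/2$. In round $t+1$, T-a-S-CS samples a cell

$$
a_{t+1}\in\arg\max_a\Big(\sum_{s=0}^{t}\tilde w_{s,a}-N_a(t)\Big). \tag{5}
$$

The first $t_0$ rounds draw $N_0$ samples from each cell. As in the proof of Zhu et al., the maximization is exact and the number of rounds is not capped. How the maximizer is computed plays no role.

**Lemma 6.** *For all $t\ge1$ and all cells $a$,*

$$
N_a(t)\ge\sqrt t-2n
\qquad\text{and}\qquad
\Big|N_a(t)-\sum_{s<t}w_{s,a}\Big|\le n(1+\sqrt t).
$$

This is the C-tracking lemma of Garivier and Kaufmann (2016). Its short proof is reproduced in Appendix B.2.

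### 3.3 Stopping Rule and Recommendation

Given a threshold $\beta(t,\delta)$, which may depend on the counts $N(t)$, the algorithm computes

$$
Z(t)=t\,f^*_{\hat\mu(t)}\big(N(t)/t\big),
\qquad
\tau_\delta=\inf\{t\ge t_0:Z(t)>\beta(t,\delta)\},
$$

and recommends $\hat k=k^*(\hat\mu(\tau_\delta))$. All our probability estimates come from the following classical maximal form of Chernoff's bound, proved in Appendix B.3.

**Lemma 7.** *For every cell $a$ and all $u,z>0$,*

$$
\mathbb P_\mu\big(d(Y_{a,m},\mu_a)>z\text{ for some }m\ge u\big)\le2e^{-uz}.
$$

Let $h(v)=v-\ln v$ for $v\ge1$. For $R\ge1$ and $p\in(0,1)$, put

$$
g_R(p)=2R\,h^{-1}\!\Big(\frac{3+\ln2}{2}+\frac{\ln(1/p)}{2R}\Big).
$$

Since $y\le h^{-1}(y)\le2y$, we have $\ln(1/p)\le g_R(p)\le2\ln(1/p)+8R$. Since $h^{-1}(y)\sim y$ at infinity, $g_R(p)\sim\ln(1/p)$ as $p\to0$. Define

$$
\beta_1(t,\delta)=3\sum_a\ln(1+\ln N_a(t))+g_n(\delta),
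\qquad
\beta_2(t,\delta)=6L\ln(1+\ln t)+g_{2L}(\delta/K).
$$

**Lemma 8.** *If $\beta\ge\beta_1$, or if $\beta\ge\beta_2$, then $\mathbb P_\mu(\tau_\delta<\infty,\ \hat k\neq k^*(\mu))\le\delta$ for every $\mu\in\mathcal S$.*

The proof is in Appendix C.1. Its main point is that the worst deviation along a stream does not depend on the sampling rule. These worst deviations are therefore independent across cells, and their sum obeys an ordinary Chernoff bound.

The threshold $\beta_2$ has the order $O(L\ln\ln t+\ln(K/\delta))$ stated by Zhu et al. Their proof uses the Kaufmann–Koolen threshold

$$
\beta_{\mathrm{KK}}(t,\delta)=3\sum_a\ln(1+\ln N_a(t))+n\,\mathcal C_{\exp}\big(\ln(1/\delta)/n\big),
$$

where $\mathcal C_{\exp}(x)\sim x$ as $x\to\infty$. Appendix C.2 recalls the function $\mathcal C_{\exp}$ and checks that $\beta_{\mathrm{KK}}\ge\beta_1$, so this choice is covered too.

For practical use, their pseudo-code substitutes the stylized threshold $\ln((1+\ln t)/\delta)$. Their correctness argument does not cover that choice, and the next example shows that the $\delta$-PAC claim cannot be extended to it.

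**Example 9.** Fix $\delta$ and $N_0$. Take unit-variance Gaussian outcomes, $K=2$ and $C_{\min}=0$. Let $\mu_{1,l}=c$ and $\mu_{2,l}=-c$ for all $l$, where $c=N_0^{-1/2}$, so that $k^*(\mu)=1$. The entries of $\hat\mu(t_0)$ are independent, and each is below $-c$ with probability at least $p=\mathbb P(\mathcal N(0,1)<-2)$. With probability tending to one as $L\to\infty$, each row has at least $pL/2$ such entries. The empirical answer is then $0$. Every alternative has a nonnegative row, so $Z(t_0)\ge pL/4$, which exceeds the stylized threshold for large $L$. The error probability therefore tends to one. Drawing one more sample before the first test alters a single entry and does not affect this conclusion.

### 3.4 Sample Complexity of the T-a-S-CS Algorithm

The sampling rule does not involve $\delta$. We let it run forever, so that all the times $\tau_\delta$ are defined on one trajectory.

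**Lemma 10.** *For every $\mu\in\mathcal S$ and $\varepsilon>0$, there is a random variable $\sigma_\varepsilon\ge t_0$, with all moments finite, such that*

$$
\big|Z(t)/t-T^*(\mu)^{-1}\big|\le\varepsilon\qquad\text{for all }t\ge\sigma_\varepsilon .
$$

The proof is in Appendix D.1. Once the empirical means have settled near $\mu$, every $w_s$ nearly maximizes $f^*_\mu$. By concavity so does the average of the $w_s$, and this average is what the algorithm tracks.

Call a threshold *regular* if, for each $\varepsilon>0$, there is a constant $c_\varepsilon\ge0$ such that

$$
\ln(1/\delta)\le\beta(t,\delta)\le(1+\varepsilon)\ln(1/\delta)+\varepsilon t+c_\varepsilon
\qquad(t\ge t_0,\ 0<\delta<1). \tag{6}
$$

All four thresholds of Section 3.3 are regular.

**Theorem 11.** *Run T-a-S-CS with a regular threshold $\beta$.*

*(i) For every $\mu\in\mathcal S$, the time $\tau_\delta$ is almost surely finite. As $\delta\to0$, the ratio $\tau_\delta/\ln(1/\delta)$ converges to $T^*(\mu)$ almost surely and in $L^p$ for every $p<\infty$. In particular,*

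$$
\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}=T^*(\mu).
$$

*(ii) If $\beta\ge\beta_1$ or $\beta\ge\beta_2$, and in particular if $\beta=\beta_{\mathrm{KK}}$, the algorithm is $\delta$-PAC.*

Appendix D.2 proves the theorem by comparing the linear growth in Lemma 10 with (6).

## 4 Generalizations of the SBFC problem

Apart from the treatment of $\beta_2$, the proof uses only two facts about SBFC: property (2), and that counter sets are nonempty. The second holds whenever at least two answers occur in $\mathcal S$. We check the first for the two extensions of Zhu et al. (2026).

In *$\mathcal M$-SBFC*, a policy is feasible when its row lies in a closed set $\mathcal M\subseteq\mathbb R^L$. An instance belongs to $\mathcal S$ if no policy is feasible, or if the best feasible policy is unique and its row is interior to $\mathcal M$. Lying outside $\mathcal M$, lying in its interior, and having a strictly smaller average are all open conditions, so (2) holds.

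In *$\gamma$-SBFC*, the answer maximizes $\sum_l q_l\big(\mu_{k,l}+\gamma_l\min(\mu_{k,l}-C_{\min},0)\big)$ over $k$, and $\mathcal S$ consists of the instances with a unique maximizer. These scores are continuous in $\mu$, so (2) holds again. We obtain the following.

**Corollary 12.** *In either extension, suppose that at least two answers occur in $\mathcal S$, and define $T^*$ and the algorithm through the corresponding counter sets. Then Theorem 4 and Theorem 11(i) hold, and the algorithm is $\delta$-PAC for every regular $\beta\ge\beta_1$.*

## Appendix A. Proof of the Lower Bound

The argument is that of Kaufmann, Cappé and Garivier (2016) and Garivier and Kaufmann (2016). We may assume $\mathbb E_\mu[\tau_\delta]<\infty$. Fix $\lambda\in\mathcal A(\mu)$, and let $\Lambda$ be the log-likelihood ratio of $\mu$ against $\lambda$ at time $\tau_\delta$. Wald's identity gives $\mathbb E_\mu[\Lambda]=\sum_a\mathbb E_\mu[N_a(\tau_\delta)]\,d(\mu_a,\lambda_a)$.

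For an event $E$ of positive probability determined at time $\tau_\delta$, Jensen's inequality gives

$$
\mathbb P_\lambda(E)=\mathbb E_\mu[e^{-\Lambda}\mathbf 1_E]\ge\mathbb P_\mu(E)\,e^{-\mathbb E_\mu[\Lambda\mid E]}.
$$

Applying this to $E=\{\hat k=k^*(\mu)\}$ and to its complement yields

$$
\mathbb E_\mu[\Lambda]\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_\lambda(E)\big)\ge\mathrm{kl}(1-\delta,\delta)=\mathrm{kl}(\delta,1-\delta).
$$

Take the infimum over $\lambda$ and use (3) with $w_a=\mathbb E_\mu[N_a(\tau_\delta)]/\mathbb E_\mu[\tau_\delta]$. This proves the first claim. The second follows from $\mathrm{kl}(\delta,1-\delta)\sim\ln(1/\delta)$. ∎

## Appendix B. Proof of the Preliminary Lemmas

### B.1 Proof of Lemma 5

The function $F$ is an infimum of nonnegative continuous functions that are linear in $w$. It is therefore finite, upper semicontinuous, and concave in $w$.

For lower semicontinuity, fix $(x,w)$ and $\varepsilon\in(0,1)$. For $(x',w')\in I^n\times\Sigma$, define $y$ by $x'=(1-\varepsilon)x+\varepsilon y$. If $(x',w')$ is close enough to $(x,w)$, then for every $a$ we have $y_a\in I$, $d(y_a,x_a)\le1$ and $w'_a\ge(1-\varepsilon)w_a$. (The last inequality is automatic when $w_a=0$.) By (4), for every $\lambda\in A$,

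$$
\sum_a w'_a\,d(x'_a,\lambda_a)\ge(1-\varepsilon)\sum_a w_a\,d(x'_a,\lambda_a)\ge(1-\varepsilon)^2F(x,w)-\varepsilon .
$$

Hence $F(x',w')\ge(1-\varepsilon)^2F(x,w)-\varepsilon$. Since $\varepsilon$ is arbitrary, $F$ is lower semicontinuous. ∎

### B.2 Proof of Lemma 6

Put $e_a(t)=N_a(t)-\sum_{s<t}\tilde w_{s,a}$. The quantities maximized in (5) sum to $1$, so the largest is positive. The sampled cell therefore has $e_a(t+1)<1$, while $e_a$ does not increase at the other cells. Thus $e_a(t)\le1$ always. Since $\sum_ae_a(t)=0$, it follows that $|e_a(t)|\le n$.

The point $(1-n\varepsilon_s)w_s+\varepsilon_s\mathbf 1$ is a candidate for the projection, so $\|\tilde w_s-w_s\|_\infty\le n\varepsilon_s$. Also $\tilde w_{s,a}\ge\varepsilon_s$. Both claims now follow from the integral comparison $\sqrt t-n\le\sum_{s<t}\varepsilon_s\le\sqrt t$. ∎

The same bounds hold if the index of $\varepsilon_s$ starts only after the initial draws, as in the pseudo-code of Zhu et al. The lower bounds on $\tilde w_{s,a}$ can only increase, and the projection errors still sum to at most $n\sqrt t$.

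### B.3 Proof of Lemma 7

Write $\theta_0=\theta_{\mu_a}$ and $\ell_\theta(x)=(\theta-\theta_0)x-b(\theta)+b(\theta_0)$, so that $d(x,\mu_a)=\sup_\theta\ell_\theta(x)$. The event in the lemma is then the union, over $\theta\ne\theta_0$, of

$$
E_\theta=\{\ell_\theta(Y_{a,m})>z\text{ for some }m\ge u\}.
$$

Ville's inequality states that a nonnegative martingale of mean one ever reaches a level $c$ with probability at most $1/c$. Applied to the likelihood ratio $\exp(m\,\ell_\theta(Y_{a,m}))$, it gives $\mathbb P_\mu(E_\theta)\le e^{-uz}$.

For $\theta>\theta_0$, the set $\{\ell_\theta>z\}$ is a half-line $(c_\theta,\infty)$. Choosing a sequence along which $c_\theta$ decreases to its infimum expresses $\bigcup_{\theta>\theta_0}E_\theta$ as an increasing union. Its probability is therefore also at most $e^{-uz}$. The case $\theta<\theta_0$ is symmetric. ∎

## Appendix C. Proof of the Stopping Rule Results

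### C.1 Proof of Lemma 8

Define

$$
W_a=\sup_{m\ge1}\big\{m\,d(Y_{a,m},\mu_a)-3\ln(1+\ln m)\big\}\ \ge0 .
$$

Each $W_a$ depends only on stream $a$, so these variables are independent.

**Step 1: One cell.** We claim that

$$
\mathbb P_\mu(W_a>x)\le2e\,(1+x)\,e^{-x}\qquad(x\ge0). \tag{7}
$$

For $x\le3$ the right side exceeds $1$. For $x>3$, split the values of $m$ into blocks $i/x\le\ln m<(i+1)/x$, where $i=0,1,\dots$, and put $y_i=x+3\ln(1+i/x)$. If the term in braces exceeds $x$ for some $m$ in block $i$, then $m\ge e^{i/x}$ and $d(Y_{a,m},\mu_a)>y_ie^{-(i+1)/x}$. By Lemma 7, this has probability at most

$$
2\exp(-y_ie^{-1/x})\le2\exp\big(-(1-1/x)\,y_i\big)\le2e^{1-x}(1+i/x)^{-2}.
$$

Since $\sum_{i\ge0}(1+i/x)^{-2}\le1+x$, we obtain (7).

**Step 2: Several cells.** For $0<\rho<1$, integrating (7) gives

$$
\mathbb E_\mu[e^{\rho W_a}]\le1+2e\int_0^\infty\rho(1+x)e^{-(1-\rho)x}\,dx=1+2e\big((1-\rho)^{-2}-1\big)\le\frac{2e}{(1-\rho)^2}.
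$$

Let $B$ be a set of at most $R$ cells. Write $g_R(p)=2Rv$ and take $\rho=1-1/v$. Independence and Markov's inequality give

$$
\mathbb P_\mu\Big(\sum_{a\in B}W_a>g_R(p)\Big)\le\big(2e\,v^2e^{-2(v-1)}\big)^R=e^{-R(2h(v)-3-\ln2)}=p. \tag{8}
$$

**Step 3: The threshold $\beta_1$.** If $k^*(\hat\mu(t))\ne k^*(\mu)$, then $\mu\in\mathcal A(\hat\mu(t))$. Hence

$$
Z(t)\le\sum_aN_a(t)\,d(\hat\mu_a(t),\mu_a)\le\sum_a\big(3\ln(1+\ln N_a(t))+W_a\big). \tag{9}
$$

When $\beta\ge\beta_1$, a wrong recommendation thus forces $\sum_aW_a>g_n(\delta)$. By (8), this has probability at most $\delta$.

**Step 4: The threshold $\beta_2$.** Two rows suffice to refute a wrong answer; this is the rank argument of Kaufmann and Koolen (2021). Suppose $k^*(\hat\mu(t))=j\ne k^*(\mu)$. Let $B_j$ consist of the cells of policies $j$ and $k^*(\mu)$, where the answer $0$ contributes no cells.

Let $\lambda\in I^n$ agree with $\mu$ on $B_j$. Choose its remaining rows so that none has an entry equal to $C_{\min}$ or the same average as any other row. If $j=0$, row $k^*(\mu)$ is strictly feasible in $\lambda$. If $j\neq0$, row $j$ is either infeasible or beaten by the strictly feasible row $k^*(\mu)$. In each case $\lambda\in\mathcal S$ and $k^*(\lambda)\neq j$.

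Only finitely many hyperplanes were excluded, so the remaining rows can be made to tend to those of $\hat\mu(t)$. Thus (9) holds with both sums restricted to $B_j$. When $\beta\ge\beta_2$, recommending $j$ therefore forces $\sum_{a\in B_j}W_a>g_{2L}(\delta/K)$. Apply (8) and sum over the $K$ wrong answers. ∎

### C.2 Comparison with the Kaufmann–Koolen Threshold

This computation serves only to show that Theorem 11 includes the threshold used by Zhu et al. For $x\ge0$, put $y=\frac12\big(h^{-1}(1+x)+\ln(\pi^2/3)\big)$ and $u=h^{-1}(y)$. Kaufmann and Koolen (2021) define $\mathcal C_{\exp}(x)=2v$, where

$$
v=\begin{cases}ue^{1/u}&\text{if }u\ge1/\ln\frac32,\\[2pt] \frac32\big(y-\ln\ln\frac32\big)&\text{otherwise.}\end{cases}
$$

In the first case, $e^{1/u}\ge1+\frac1u+\frac1{2u^2}$ gives $h(v)-y\ge1-\frac1{2u}>0.79$. In the second case,

$$
h(v)-y=\tfrac v3-\ln v-\ln\ln\tfrac32\ge1-\ln3-\ln\ln\tfrac32>0.79.
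$$

Since $y\ge(x+2.19)/2$, both cases give $h(v)>(x+3+\ln2)/2$, with $v>1$. Taking $x=\ln(1/\delta)/n$ yields $n\,\mathcal C_{\exp}(x)>g_n(\delta)$, that is, $\beta_{\mathrm{KK}}>\beta_1$. ∎

## Appendix D. Proof of the Sample Complexity Results

Throughout this appendix, fix $\mu\in\mathcal S$ and write $D=T^*(\mu)^{-1}$.

### D.1 Proof of Lemma 10

Let $F$ be the function of Lemma 5 with $A=\mathcal A(\mu)$, and let $w^*$ maximize $F(\mu,\cdot)$, so that $F(\mu,w^*)=D$. By (2) and uniform continuity on compact sets, there is $r>0$ such that $\|x-\mu\|_\infty\le r$ and $\|w'-w\|_\infty\le r$, with $w,w'\in\Sigma$, imply

$$
x\in I^n,\qquad f^*_x=F(x,\cdot),\qquad|F(x,w')-F(\mu,w)|\le\varepsilon. \tag{10}
$$

**Step 1: The estimates settle.** Let $M$ be the supremum of the $m$ such that $|Y_{a,m}-\mu_a|>r$ for some $a$, with $M=0$ if there are none. Lemma 7, with $z=\min_{a,\pm}d(\mu_a\pm r,\mu_a)>0$, gives $\mathbb P_\mu(M\ge m)\le2ne^{-mz}$. Choose an integer $t_1\ge t_0$ with $n(1+\sqrt{t_1})/t_1\le r$. Then

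$$
\sigma=\max\{t_1,\ (M+2n+1)^2\}
$$

has all moments finite. Write $\bar w_t=\frac1t\sum_{s<t}w_s$. For $t\ge\sigma$, Lemma 6 gives $N_a(t)>M$ for all $a$, and

$$
\|\hat\mu(t)-\mu\|_\infty\le r,\qquad\|N(t)/t-\bar w_t\|_\infty\le r. \tag{11}
$$

**Step 2: Information accumulates at the optimal rate.** For $s\ge\sigma$, the vector $w_s$ maximizes $F(\hat\mu(s),\cdot)$. Hence (10) gives

$$
F(\mu,w_s)\ge F(\hat\mu(s),w_s)-\varepsilon\ge F(\hat\mu(s),w^*)-\varepsilon\ge D-2\varepsilon .
$$

Since $F(\mu,\cdot)$ is concave and nonnegative, for $t\ge\sigma$ we get

$$
D\ge F(\mu,\bar w_t)\ge\frac1t\sum_{s<t}F(\mu,w_s)\ge D-2\varepsilon-\frac{D\sigma}{t}.
$$

By (10) and (11), $Z(t)/t=F(\hat\mu(t),N(t)/t)$ lies within $\varepsilon$ of $F(\mu,\bar w_t)$. Therefore $|Z(t)/t-D|\le4\varepsilon$ for all $t\ge\sigma\max\{1,D/\varepsilon\}$. Replacing $\varepsilon$ by $\varepsilon/4$ proves the lemma. ∎

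### D.2 Proof of Theorem 11

Fix $0<\varepsilon<D/2$. By Lemma 10 and (6), we have $Z(t)>\beta(t,\delta)$ as soon as $t\ge\sigma_\varepsilon$ and $(D-2\varepsilon)t>(1+\varepsilon)\ln(1/\delta)+c_\varepsilon$. Hence, for all $\delta$,

$$
\tau_\delta\le\sigma_\varepsilon+1+\frac{(1+\varepsilon)\ln(1/\delta)+c_\varepsilon}{D-2\varepsilon}. \tag{12}
$$

In particular, $\tau_\delta$ is almost surely finite. Together with Lemma 8, this proves (ii).

In the other direction, $Z(\tau_\delta)>\ln(1/\delta)$ and each $Z(t)$ is almost surely finite, so $\tau_\delta\to\infty$ as $\delta\to0$. Once $\tau_\delta\ge\sigma_\varepsilon$, Lemma 10 gives

$$
(D+\varepsilon)\,\tau_\delta\ge Z(\tau_\delta)>\ln(1/\delta). \tag{13}
$$

Let $\delta\to0$ in (12) and (13), and then let $\varepsilon\to0$ along a sequence. This shows that $\tau_\delta/\ln(1/\delta)\to1/D=T^*(\mu)$ almost surely.

Finally, for a fixed $\varepsilon$ and all $\delta\le1/e$, inequality (12) bounds $\tau_\delta/\ln(1/\delta)$ by $\sigma_\varepsilon$ plus a constant. Since $\sigma_\varepsilon$ has all moments finite, dominated convergence gives convergence in every $L^p$ with $p<\infty$. This proves (i). ∎
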